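# Efficient estimation of monotone boundaries in measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a monotone subset of $[0,1]^d$, with $d\ge2$ fixed. We observe $n$ independent points whose density is proportional on $G$ to an unknown positive continuous function. The error is the measure of the symmetric difference. We show that the local asymptotic minimax risk at every $G$ is $\kappa_d\,\Omega(G)\,n^{-1/d}$, where $\Omega$ is an explicit surface integral, and we deduce the exact asymptotics of the global minimax risk. The constant $\kappa_d$ depends only on $d$. It is given by a variational formula, which we bound but do not evaluate. One empirical Bayes estimator attains all these limits. The free disposal hull is inefficient in every dimension.

## 1. Introduction

Let $K=[0,1]^d$, with $d\ge2$ fixed, and write $x\le y$ for the coordinatewise order. A closed set $G\subseteq K$ is *monotone* if it contains the box $[0,x]$ whenever it contains $x$. Denote by $\mathscr G$ the class of monotone sets with Lebesgue measure $\operatorname{mes}(G)>0$. We observe independent points $X_1,\dots,X_n$ with density

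$$q_G(x)\,I\{x\in G\},\qquad q_G(x)=Q(x)\Big/\int_GQ,\tag{1}$$

where $G\in\mathscr G$ and $Q$ is positive and continuous on $K$. The problem is to estimate $G$. In production analysis, after the input axes are reversed, $G$ is the set of feasible combinations of inputs and outputs. The standard estimator is the free disposal hull of Deprins, Simar and Tulkens (1984),

$$F_n=\bigcup_{i=1}^n[0,X_i].$$

Korostelev, Simar and Tsybakov (1995a) found the exact asymptotics of the minimax risk in the Hausdorff metric for constant $Q$. They showed that $F_n$ has efficiency $1/2$, and they noted the difficulty of finding a constant when $Q$ varies. The Hausdorff error is decided by the single worst spot of the boundary. The error $\operatorname{mes}(\hat G_n\triangle G)$ depends on all of it. For this error the optimal order $n^{-1/d}$ is known, and $F_n$ attains it [Korostelev, Simar and Tsybakov (1995b)]. To our knowledge it has remained open whether the normalized minimax risk converges, how to attain the limit, and whether $F_n$ does so.

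We answer these questions in model (1), with no smoothness condition on the boundary. The difficulty of estimation near $G$ is measured by

$$\Omega(G)=\int_{\partial G\cap(0,1)^d}\left(\frac{u_1\cdots u_d}{q_G}\right)^{1/d}dS,\tag{2}$$

where $u$ is the outer unit normal, which exists almost everywhere on the boundary. The local minimax constant is $\kappa_d\Omega(G)$. It is attained by an estimator that does not use $Q$. This estimator groups the points outside $F_n$ by the pattern of observations around them, and uses the sample to decide which groups to add. The relative efficiency of $F_n$ is the same at every boundary with $\Omega(G)>0$. It is less than 1, it lies between $0.32$ and $0.71$ in the plane, and it is of order $1/d$.

Section 2 defines $\kappa_d$ and states the main result. The lower bound is proved in Section 3, and the estimator is constructed and analysed in Section 4. Section 5 treats the free disposal hull. Section 6 shows that the new estimator has risk $o(n^{-1/d})$ at each fixed $G$, and describes a prior with an explicit posterior.

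Rates for boundary estimation are studied by Korostelev and Tsybakov (1993) and Mammen and Tsybakov (1995), and the pointwise limit law of $F_n$ by Park, Simar and Weiner (2000). Exact constants for integral losses go back to Pinsker (1980) in Gaussian models. There, constants defined by a least favourable prior appear in Donoho and Johnstone (1998), and Zhang (2005) attains them by empirical Bayes methods. Those results use a decomposition into independent coordinates, which monotone sets lack. We use stationary random surfaces instead, much as surface tension is defined in statistical mechanics [Sheffield (2005)]. Our estimator combines the idea of Robbins (1956) with the counting of contexts in the denoiser of Weissman et al. (2005).

## 2. Definitions and the main result

Put $\mathbf 1=(1,\dots,1)$ and let $|\cdot|$ be the maximum norm. Identify $\mathbb R^{d-1}$ with the hyperplane $x_d=0$. Each $x\in\mathbb R^d$ is uniquely $z+t\mathbf 1$ with $z\in\mathbb R^{d-1}$, and $dx=dz\,dt$. We say that $x$ lies *over* $z$. The cube $K$ lies over $Z=[-1,1]^{d-1}$. Sets that differ by a null set are identified.

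A set $A\subset\mathbb R^d$ is a *lower set* if $y\le x\in A$ implies $y\in A$. If $A\ne\emptyset,\mathbb R^d$, its *height function* is

$$h(x)=\sup\{t:x+t\mathbf 1\in A\}.$$

It is nonincreasing and satisfies $h(x+t\mathbf 1)=h(x)-t$. Hence it is 1-Lipschitz, and $A=\{h\ge0\}$. For almost every $z$, the vector $-\nabla h(z)$ exists and belongs to $\Sigma=\{\nu\ge0:\sum\nu_i=1\}$. On $\Sigma$ we use the concave function

$$\sigma(\nu)=(\nu_1\cdots\nu_d)^{1/d}.$$

For a monotone set $G$, let $h_G$ be the height function of $G\cup\{x:\min_ix_i\le0\}$. Put $\nu_G=-\nabla h_G$, and let $b_G(z)=z+h_G(z)\mathbf 1$ be the boundary point over $z$. Extend $Q$ continuously to $\mathbb R^d$ with the same bounds. Since $u\,dS=\nu_G\,dz$,

$$\Omega(G)=\int_Z\sigma(\nu_G(z))\,q_G(b_G(z))^{-1/d}\,dz.\tag{3}$$

Points $z$ where a coordinate of $b_G(z)$ equals 0 or 1 contribute nothing, because $\nu_G$ is a vertex of $\Sigma$ at almost all of them.

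Let $\mathscr H$ be the set of height functions with $h(0)=0$. It is compact under locally uniform convergence. Let $\mathscr P$ be the set of probability laws on $\mathscr H$ that are invariant under all shifts $\theta_zh=h(z+\cdot)-h(z)$. For $\pi\in\mathscr P$, the mean of $h(x)$ is additive in $x$. Hence $\int h(x)\,\pi(dh)=-\nu(\pi)\cdot x$ for some $\nu(\pi)\in\Sigma$.

Let $\Pi_{h,t}$ be a Poisson process of unit intensity on $\{h\ge t\}$. This set contains the origin exactly when $t\le0$. Define

$$B_T(\pi)=\inf_\varphi\int_{-T}^T\!\int P\big\{\varphi(\Pi_{h,t})\ne I\{t\le0\}\big\}\,\pi(dh)\,dt,\tag{4}$$

where $\varphi$ runs over measurable $\{0,1\}$-valued functions of a point configuration. Put $B(\pi)=\sup_TB_T(\pi)$ and

$$\kappa_d=\sup\left\{\frac{B(\pi)}{\sigma(\nu(\pi))}:\pi\in\mathscr P,\ \sigma(\nu(\pi))>0\right\}.\tag{5}$$

A *loss function* is a continuous nondecreasing function $w$ on $[0,\infty)$, of at most polynomial growth, with $w(0)=0$. Write

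$$\psi=n^{-1/d},\qquad R(G,\hat G_n)=E_G\,w\big(\psi^{-1}\operatorname{mes}(\hat G_n\triangle G)\big),$$

and $U_\delta(G_0)=\{G\in\mathscr G:\operatorname{mes}(G\triangle G_0)\le\delta\}$.

**Theorem 1.** *There is an estimator $G_n^*$, whose values are monotone sets and which does not depend on $Q$ or $w$, with the following properties. For every positive continuous $Q$, every loss function $w$ and every $G_0\in\mathscr G$,*

$$\lim_{\delta\to0}\liminf_{n\to\infty}\inf_{\hat G_n}\sup_{G\in U_\delta(G_0)}R(G,\hat G_n)
=\lim_{\delta\to0}\limsup_{n\to\infty}\sup_{G\in U_\delta(G_0)}R(G,G_n^*)=w\big(\kappa_d\Omega(G_0)\big).\tag{6}$$

*Moreover, with $\Omega^*=\sup_{G\in\mathscr G}\Omega(G)$,*

$$\lim_{n\to\infty}\inf_{\hat G_n}\sup_{G\in\mathscr G}R(G,\hat G_n)=\lim_{n\to\infty}\sup_{G\in\mathscr G}R(G,G_n^*)=w(\kappa_d\Omega^*).\tag{7}$$

*The infima are over all estimators, including those that use $Q$.*

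Relation (6) follows from two inequalities. First, for every $\delta>0$,

$$\liminf_{n\to\infty}\inf_{\hat G_n}\sup_{G\in U_\delta(G_0)}R(G,\hat G_n)\ge w(\kappa_d\Omega(G_0)).\tag{8}$$

Second, whenever $\operatorname{mes}(G_n\triangle G_0)\to0$,

$$\limsup_{n\to\infty}R(G_n,G_n^*)\le w(\kappa_d\Omega(G_0)).\tag{9}$$

Relation (7) is deduced at the end of Section 4.

**Remark 1.** If $d=2$, $Q$ is constant and $G$ is the set under a nonincreasing function $g$, then $\Omega(G)=\operatorname{mes}(G)^{1/2}\int_0^1|g'|^{1/2}$. Jumps and singular parts of $g$ do not contribute.

**Remark 2.** We have no closed form for $\kappa_d$. We prove that $1/4<\kappa_d<20$ for all $d$, and that $0.40<\kappa_2<0.885$. We give no rate of convergence in (6) or (7).

The following inequality shows that $\kappa_d$ is finite and is used in both halves of the proof. It says that flat boundaries are the worst for the free disposal hull, in analogy with Groemer's (1974) theorem for convex hulls. Put

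$$\gamma_d=\Gamma(1+1/d)\,(d!)^{1/d},\qquad V_h(s)=\operatorname{mes}\{y\ge0:h(y)\ge-s\}.$$

**Lemma 1.** *For every $\pi\in\mathscr P$,*

$$B(\pi)\le\int\!\!\int_0^\infty e^{-V_h(s)}\,ds\,\pi(dh)\le\gamma_d\,\sigma(\nu(\pi)).$$

*Proof.* For the first inequality, let $\varphi=1$ when the configuration has a point $y\ge0$.

For the second, put $c(z)=\max_{i\le d}(-z_i)$. Then

$$V_h(s)=\int(h(z)+s-c(z))_+\,dz.$$

This function is left-continuous, $V_h(0)=0$, and $V_h(s)\ge s^d$. Thus $s_h(v)=\sup\{s:V_h(s)\le v\}$ is at most $v^{1/d}$ and satisfies $V_h(s_h(v))\le v$. Let $\bar s$ be its mean under $\pi$, and let $\nu=\nu(\pi)$. By Jensen's inequality,

$$v\ge\int(\bar s-\nu\cdot z-c(z))_+\,dz=\operatorname{mes}\{y\ge0:\nu\cdot y\le\bar s\}.$$

Hence $\bar s\le(d!\,v)^{1/d}\sigma(\nu)$, also when $\sigma(\nu)=0$. It remains to use $\int_0^\infty e^{-V_h(s)}ds=\int_0^\infty s_h(v)e^{-v}dv$. □

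## 3. The lower bound

In proving (8) we may assume $\kappa_d\Omega(G_0)>0$. Fix $0<\kappa<\kappa_d$ and $0<\varepsilon<1/4$. For $\nu\in\Sigma$, write $\nu_*=\min_i\nu_i$. We first find a nearly least favourable surface that is nearly flat on large scales.

**Lemma 2.** *There is $\pi\in\mathscr P$ such that $\nu=\nu(\pi)$ satisfies $\nu_*>0$, $B(\pi)>\kappa\sigma(\nu)$, and*

$$\pi\Big\{\max_{|x|\le r}|h(x)+\nu\cdot x|\le\varepsilon^2\nu_*^2\,r\Big\}\to1\quad\text{as }r\to\infty.$$

*Proof.* Take $\pi'\in\mathscr P$ with $B(\pi')>\kappa\sigma(\nu(\pi'))$. By Birkhoff's theorem, $h(kz)/k$ converges almost surely for every rational $z$. The Lipschitz property then gives locally uniform convergence of $h(rx)/r$ to a height function $\ell_h(x)$, and $\ell_{\theta_zh}=\ell_h$.

We have $h(kz+kz')=h(kz)+\theta_{kz}h(kz')$. By invariance, $\theta_{kz}h(kz')/k-\ell_h(z')$ tends to zero in probability. So $\ell_h$ is additive, that is, $\ell_h(x)=-\nu(h)\cdot x$ with $\nu(h)\in\Sigma$. The mean of $\nu(h)$ is $\nu(\pi')$.

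The process $\Pi_{h,t}$ determines $\nu(h)$ almost surely. Indeed, fix a rational $x$ and consider the cube with centre $kx$ and side $\sqrt k$. If $\nu(h)\cdot x>0$, it is empty for all large $k$. If $\nu(h)\cdot x<0$, it is occupied for all large $k$, by the Borel–Cantelli lemma.

Partition $\Sigma$ into countably many convex Borel sets $\Sigma_j$ of two kinds. The first are the relative interiors of the proper faces. The second have $\ell_1$-diameter at most $\frac12\varepsilon^2\inf_{\nu\in\Sigma_j}\nu_*^2$ and cover the open simplex. Put $p_j=\pi'\{\nu(h)\in\Sigma_j\}$. For $p_j>0$, let $\pi_j\in\mathscr P$ be the corresponding conditional law. A test can first identify $j$, and $\sigma$ is concave, so

$$B(\pi')\le\sum p_jB(\pi_j),\qquad\sigma(\nu(\pi'))\ge\sum p_j\,\sigma(\nu(\pi_j)).$$

Hence $B(\pi_j)>\kappa\sigma(\nu(\pi_j))$ for some $j$. By Lemma 1, this $\Sigma_j$ is of the second kind. Take $\pi=\pi_j$. □

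With this $\nu$, put $\eta=\varepsilon\nu_*$ and define the *block*

$$S=\{x:(x_1,\dots,x_{d-1})\in[0,L]^{d-1},\ |\nu\cdot x|\le\eta L\}.$$

Let $A=\{h\ge\tau\}$, where $h$ has law $\pi$ and $\tau$ is independent and uniform on $[-\eta L,\eta L]$.

**Lemma 3.** *If $L$ is large, every estimator $\hat A$ based on a unit Poisson process on $A\cap S$ satisfies*

$$E\operatorname{mes}\big((\hat A\triangle A)\cap S\big)\ge(1-2\varepsilon)\,\kappa\,\sigma(\nu)L^{d-1}/\nu_d.$$

*Proof.* Choose $T$ with $B_T(\pi)>\kappa\sigma(\nu)$. On $S$ we have $|x|\le L/\nu_*$. By Lemma 2, the event $\mathscr A$ that $|h(x)+\nu\cdot x|\le\varepsilon\eta L$ throughout $S$ has probability tending to 1.

Fix $x\in S$, lying over $z$, with $|\nu\cdot x|\le(1-2\varepsilon)\eta L$. Then $A-x=\{\theta_zh\ge t\}$, where $t=\tau-h(x)$. If $h\in\mathscr A$ and $\varepsilon\eta L\ge T$, the conditional density of $t$ equals $(2\eta L)^{-1}$ on $[-T,T]$. The decision whether $x\in\hat A$ is a function of a Poisson process on $A-x$, and $\theta_zh$ has law $\pi$. Therefore, for large $L$,

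$$P\{x\in\hat A\triangle A\}\ge\frac{B_T(\pi)-2T\pi(\mathscr A^c)}{2\eta L}\ge\frac{\kappa\sigma(\nu)}{2\eta L}.$$

These points $x$ fill a set of measure $2(1-2\varepsilon)\eta L^d/\nu_d$. □

Fix such an $L$. The block is *order-convex*: if $x\le y\le x'$ and $x,x'\in S$, then $y\in S$. Call two sets *incomparable* if no point of one is comparable with a point of the other. For $k\in\mathbb Z^{d-1}$, let $a_k$ be the point with $\nu\cdot a_k=0$ whose first $d-1$ coordinates are $(1+3\varepsilon)Lk$. Comparable points of the slab $|\nu\cdot x|\le\eta L$ are at distance at most $2\varepsilon L$. Hence the blocks $S+a_k$ are pairwise incomparable.

**Proof of the lower bound (8).** Write $h_0=h_{G_0}$ and $q_0=q_{G_0}$.

*Step 1: flat pieces.* Let $z_0$ be a Lebesgue point of the integrand in (3) at which $h_0$ is differentiable, $\mu=\nu_{G_0}(z_0)$ has $\mu_*>0$, and $b=b_{G_0}(z_0)\in(0,1)^d$. The integrand vanishes almost everywhere off the set of such points.

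Let $I=z_0+[-r,r]^{d-1}$ and $\rho_I=\varepsilon\mu_*r/3$. Let $\Phi_I$ be the part of the tangent hyperplane at $b$ that lies over the concentric cube of half-side $(1-\varepsilon)r$. Fix $\delta'>0$. For small $r$ we have $\rho_I<\delta'$, $\Phi_I\subset(0,1)^d$, $q_0<(1+\varepsilon)q_0(b)$ on $\Phi_I$, and

$$|h_0(x)+\mu\cdot(x-b)|\le\rho_I\quad\text{for all }x\text{ over }I.$$

Vitali's covering theorem gives finitely many disjoint cubes of this kind with

$$\sum_I\operatorname{mes}(I)\,\sigma(\mu)\,q_0(b)^{-1/d}\ge\Omega(G_0)-\varepsilon.\tag{10}$$

The pieces $\Phi_I$ are pairwise incomparable. Suppose that $x\in\Phi_I$ and $y\in\Phi_{I'}$ are comparable, with $\rho_I\ge\rho_{I'}$. By monotonicity, $|h_0|\le\rho_I$ on the segment joining them. This segment contains a point $x'$ over the boundary of $I$. The coordinates of $x'-x$ have one sign, so $|x'-x|\ge\varepsilon r$ and $|\mu\cdot(x'-x)|\ge3\rho_I$. Then $|h_0(x')|\ge2\rho_I$, a contradiction.

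*Step 2: the prior.* For each $I$, put

$$\lambda=(1+\varepsilon)^2nq_0(b),\qquad a=\lambda^{-1/d}\sigma(\mu)/\sigma(\nu),\qquad\Lambda=\operatorname{diag}(a\nu_i/\mu_i).$$

The map $\Lambda$ preserves the order, has determinant $1/\lambda$, and takes $\nu^\perp$ to $\mu^\perp$. Keep the blocks $b+\Lambda(S+a_k)$ with $b+\Lambda a_k\in\Phi_I$. Projection on the first $d-1$ coordinates shows that their number is asymptotic to

$$\Big(\frac{1-\varepsilon}{1+3\varepsilon}\Big)^{d-1}\operatorname{mes}(I)\,\frac{\lambda a\nu_d}{L^{d-1}}.\tag{11}$$

List the blocks from all pieces as $S_1,S_2,\dots$, and let $W$ be their union. They have diameter $O(\psi)$ and the pieces are compact. So for large $n$ they are pairwise incomparable, they lie in $K$, and $|h_0|\le\delta'$ on $W$.

Let $A_j$ be independent copies of $A$, each transported by the map that takes $S$ to $S_j$. Let $W^\downarrow$ and $W^\uparrow$ be the sets of points that are, respectively, below and above some point of $W$. Define

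$$G=K\cap\Big[\big((G_0\cup W^\downarrow)\setminus W^\uparrow\big)\cup\bigcup_j(A_j\cap S_j)\Big].$$

This set is monotone. To check this, let $y\le x\in A_j\cap S_j$. If $y\notin W^\uparrow$, it belongs to the first part. Otherwise incomparability and order-convexity give $y\in S_j$, and so $y\in A_j\cap S_j$.

The set $G$ equals $A_j$ on $S_j$ and is nonrandom outside $W$. It differs from $G_0$ only where $|h_0|\le\delta'$. Choose $\delta'$ so small that $G\in U_\delta(G_0)$ and $\int_Gq_0\ge(1+\varepsilon/2)^{-1}$.

*Step 3: the risk.* Suppose we are given independent Poisson processes on the sets $A_j\cap S_j$, with their respective intensities $\lambda$. By thinning them and adding points on the nonrandom part of $G$, we can produce a Poisson process of intensity $(1+\varepsilon)nq_0$ on $G$. With probability tending to 1 it has at least $n$ points, and $n$ of them chosen at random form a sample from (1). It is therefore enough to consider randomized estimators based on the block processes.

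Given these processes and the randomization, the $A_j$ are independent. The loss on $S_j$ has conditional mean at least

$$r_j=\int_{S_j}\min(p_j,1-p_j),$$

where $p_j(x)$ is the posterior probability that $x\in A_j$. The $r_j$ are independent, and $\lambda Er_j$ obeys the bound of Lemma 3. By (10) and (11),

$$\liminf_n\psi^{-1}\sum_jEr_j\ge\kappa\,\Omega(G_0)-O(\varepsilon).$$

There are $O(n\psi)$ blocks, each of measure $O(1/n)$. So both the variance of $\sum r_j$ and the conditional variance of the loss on $W$ are $O(\psi/n)=o(\psi^2)$. The normalized loss thus exceeds $\kappa\Omega(G_0)-O(\varepsilon)$ with probability tending to 1, uniformly over estimators. Let $\varepsilon\to0$ and $\kappa\to\kappa_d$. □

## 4. An efficient estimator

Let $m=m_n$ be powers of 2 with $m\to\infty$ and $m^{2d}=o(\log n)$. Divide $[-m,m)^d$ into cells of side $1/m$. The *pattern* of a sample $\mathscr X$ at $x$ is the collection of cells that contain a point of $(\mathscr X-x)/\psi$. There are $n^{o(1)}$ possible patterns.

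Divide $Z$ into cubes $D$ of side $1/m$, with centres $z_D$. Call $D$ *active* if the cube $J_D=b_{F_n}(z_D)-[0,1/m]^d$ lies in $K$. In that case $J_D\subseteq F_n$, and we put

$$\hat q_D=m^dn^{-1}\#\{i:X_i\in J_D\}.$$

An observation is *maximal* if no other observation dominates it. For a cube $D$ and a pattern $p$, define:

- $A(D,p)$, the set of points of $K\setminus F_n$ over $D$ at which the sample has pattern $p$;
- $N(D,p)$, the number of maximal observations over $D$ at which the other $n-1$ observations have pattern $p$.

The ratio $N(D,p)/(n\hat q_D)$ estimates $\operatorname{mes}(A(D,p)\cap G)$. We add $A(D,p)$ when more than half of it appears to lie in $G$:

$$\tilde G_n=F_n\cup\bigcup\Big\{A(D,p):D\text{ active},\ N(D,p)>\tfrac12\,n\hat q_D\operatorname{mes}A(D,p)\Big\}.\tag{12}$$

Finally, for each coordinate in turn, replace every section of the set in that direction by the interval of the same length starting at 0. The result is a monotone set $G_n^*$. None of these steps increases the distance to a monotone set, as one sees section by section [compare Chernozhukov, Fernández-Val and Galichon (2009)]. So it suffices to bound the risk of $\tilde G_n$.

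Below, $C$ and $c$ are positive constants that do not depend on $n$ or $G$. Let $\mathscr E_n$ be the event that the empirical and true probabilities of every box differ by at most $n^{-1/3}$. By the Vapnik–Chervonenkis inequality, $P_G(\mathscr E_n^c)$ decreases faster than any power of $n$, uniformly in $G$.

If $x\in G\setminus F_n$ has positive coordinates, the cube $x+[0,h_G(x)]^d$ lies in $G$ and contains no observation. Hence $\sup(h_G-h_{F_n})=o(1)$ on $\mathscr E_n$. The uniform continuity of $Q$ then gives, on $\mathscr E_n$,

$$q_G(x)/\hat q_D=1+o(1)\quad\text{for active }D\text{ and }x\in G\setminus F_n\text{ over }D,\tag{13}$$

uniformly in $x$, $D$ and $G$.

**Lemma 4.** *For each integer $k\ge1$, the $L^k$-norms of $\operatorname{mes}(G\setminus F_n)$ and $\operatorname{mes}(\tilde G_n\setminus F_n)$ are at most $C_k\psi\,(\operatorname{mes}(G)^{1/d}+o(1))$, uniformly in $G\in\mathscr G$.*

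*Proof.* Put $q_-=\min_Kq_G$. It is of order $1/\operatorname{mes}(G)$, and $q_G\le Cq_-$. Let $v(x)=P_G\{X_1\ge x\}$. Since $v\ge q_-h_G^d$ on $G$,

$$\int_G(1-v)^j\,dx\le C(jq_-)^{-1/d},\qquad j>0.\tag{14}$$

The probability that $j$ observations dominate none of $x_1,\dots,x_k$ is at most $\prod_l(1-v(x_l))^{j/k}$. Integration with $j=n$ bounds the $k$th moment of $\operatorname{mes}(G\setminus F_n)$.

Integration with $j=n-k$ bounds the factorial moments of the number $N$ of maximal observations, and gives $\|N\|_k\le C_k(nq_-)^{1-1/d}$. On $\mathscr E_n$ we have $\hat q_D\ge q_-/2$ for large $n$. So (12) gives $\operatorname{mes}(\tilde G_n\setminus F_n)\le4N/(nq_-)$. □

Call $G'$ a *competitor* if it is the union of $F_n$ and some of the sets $A(D,p)$ with $D$ active. The choice may depend on the true $G$.

**Lemma 5.** *Uniformly over $G$ with $\operatorname{mes}(G)$ bounded away from zero,*

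$$\operatorname{mes}(\tilde G_n\triangle G)\le\min_{G'}\operatorname{mes}(G'\triangle G)+o_P(\psi).$$

*Proof.* We use the leave-one-out argument of Rogers and Wagner (1978). Fix $D$ and $p$. Let $f(x;\mathscr X)$ be the indicator of $A(D,p)$ computed from a sample $\mathscr X$, and let $\bar f(\mathscr X)$ be its integral under (1).

Adding a point to $\mathscr X$ changes $f(x;\mathscr X)$ only if $x$ was undominated and the new point either dominates $x$ or falls within $m\psi$ of it. Let $x$ be random with law (1), and let $\mathscr X$ have size $n-2$ or $n-1$. By (14), the probability of a change is at most

$$\beta=C\int_G(1-v)^{n-2}\,(v+m^d/n)\,dx\le Cm^d\psi/n.$$

Let $\mathscr X^i$ be the sample without $X_i$, and put $\xi_i=f(X_i;\mathscr X^i)-\bar f(\mathscr X^i)$. Let $\xi_i^j$ be the same quantity with $X_j$ also removed. Then $E\xi_i^2\le C\psi$. Both $\xi_i$ and $\xi_i^j$ have conditional mean zero given $\mathscr X^i$. Hence, for $i\ne j$,

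$$E\xi_i\xi_j=E(\xi_i-\xi_i^j)(\xi_j-\xi_j^i)\le\beta.$$

Also $E|\bar f(\mathscr X^i)-\bar f(\mathscr X)|\le\beta$ for the full sample $\mathscr X$. Since $N(D,p)=\sum_if(X_i;\mathscr X^i)$,

$$E\Big|\frac{N(D,p)}n-\int_{A(D,p)\cap G}q_G\Big|\le C(m^d\psi/n)^{1/2}.\tag{15}$$

There are $n^{o(1)}$ pairs $(D,p)$ and $d\ge2$, so the sum of these bounds is $o(\psi)$.

The decision (12) about $A(D,p)$ costs at most

$$2\,\big|N(D,p)/(n\hat q_D)-\operatorname{mes}(A(D,p)\cap G)\big|$$

more than the better of the two decisions. By (13) and (15), the sum of these costs is $o_P(\psi)+o(1)\operatorname{mes}(G\setminus F_n)$. Apply Lemma 4. □

Now let $\operatorname{mes}(G_n\triangle G_0)\to0$ with $G_0\in\mathscr G$. We use the subscripts $n$ and $0$ in place of $G_n$ and $G_0$. Since $\int|h_n-h_0|\,dz\to0$, the Lipschitz property gives $h_n\to h_0$ uniformly. Also $q_n\to q_0$ uniformly.

For $z\in D$, define the local scale and the magnified boundary by

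$$\psi_D=\big(nq_0(b_0(z_D))\big)^{-1/d},\qquad H_{n,z}(y)=\frac{h_n(z+\psi_Dy)-h_n(z)}{\psi_D}.$$

Then $H_{n,z}\in\mathscr H$. For a closed dyadic cube $I\subseteq Z$, put $a_I=\operatorname{mes}(I)\max_{z\in I}q_0(b_0(z))^{-1/d}$. By compactness, every subsequence has a further subsequence along which, for every $I$, the law of $H_{n,z}$ with $z$ uniform on $I$ converges to a law $\pi_I$. We work along such a subsequence.

**Lemma 6.** *The law $\pi_I$ belongs to $\mathscr P$, and $\nu(\pi_I)$ is the average of $\nu_0$ over $I$. Moreover,*

$$\limsup_n\psi^{-1}E\operatorname{mes}\{x\in G_n\setminus F_n\text{ over }I\}\le\gamma_d\,a_I\,\sigma(\nu(\pi_I)).\tag{16}$$

*Proof.* Fix $y\in\mathbb R^{d-1}$. We have $\theta_yH_{n,z}=H_{n,z+\psi_Dy}$ whenever both base points lie in $D$. This fails for a proportion $O(m\psi)$ of points $z$, which proves invariance.

Similarly, the average of $H_{n,z}(y)$ over $I$ differs by $O(m\psi)$ from that of $-\nu_n\cdot y$. Uniform convergence of $h_n$ gives $\int_I\nu_n\to\int_I\nu_0$. This identifies $\nu(\pi_I)$.

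Let $x=b_n(z)-s\psi_D\mathbf 1\in G_n$. Then $P\{x\notin F_n\}\le e^{-cs^d}$. For bounded $s$ and fixed $r$, this probability is also at most

$$\exp\big(-\operatorname{mes}\{y\in[0,r]^d:H_{n,z}(y)\ge-s\}\big)+o(1).$$

The exponential is a continuous function of $H_{n,z}$. Integrate in $z$ and $s$, let $n\to\infty$ and then $r\to\infty$, and apply Lemma 1. □

**Proof of inequality (9).** Partition $Z$ into dyadic cubes $I$ of side $2^{-k}$. Call $I$ *good* if all coordinates of $b_0(z)$ are positive for every $z\in I$, and *bad* otherwise. Dyadic averages of $\nu_0$ converge almost everywhere. By (3) and the observation following it, as $k\to\infty$,

$$\sum_Ia_I\,\sigma(\nu(\pi_I))\to\Omega(G_0),\qquad\sum_{I\text{ bad}}a_I\,\sigma(\nu(\pi_I))\to0.\tag{17}$$

We construct a competitor. Over bad cubes it equals $F_n$.

Let $I$ be good. For large $n$, all $D\subseteq I$ are active on $\mathscr E_n$. Fix an integer $T\ge2$. The occupancy events of dyadic cubes generate the $\sigma$-field of simple point configurations. So some test depending on finitely many of these events attains $B_T(\pi_I)$ within $1/T$. Multiply it by the indicator that $[1-T,0]^d$ is occupied, and call the product $\varphi$. Its risk in (4) is at most $B(\pi_I)+\varepsilon_T$, where $\varepsilon_T=1/T+Te^{-(T-1)^d}$.

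For $x$ over $D\subseteq I$, take the centres of the cells in the pattern at $x$ and multiply them by $\psi/\psi_D$. Call this configuration $\zeta_n(x)$. Add $x\in K$ to $F_n$ when $\varphi(\zeta_n(x))=1$. This decision depends only on $D$ and the pattern, so it defines a competitor.

Write $x=b_n(z)+t\psi_D\mathbf 1$ and consider three ranges of $t$.

If $t>T$, then for large $n$ the configuration $\zeta_n(x)$ has no point in $[1-T,0]^d$, and no error occurs.

If $t<-T$, an error requires $x\in G_n\setminus F_n$. These points have expected measure at most $C\psi\int_T^\infty e^{-cs^d}ds$.

If $|t|\le T$, an error requires $\varphi(\zeta_n(x))\ne I\{t\le0\}$. Let $Y_I$ be the measure of the set of such points over $I$. Since $I$ is good, on bounded sets the points $(X_i-x)/\psi_D$ form a binomial process of intensity $(1+o(1))I\{H_{n,z}\ge t\}$. Rounding to cell centres moves them by $O(1/m)$. Thus, whenever $H_{n,z_n}\to h$, the error probability tends to $P\{\varphi(\Pi_{h,t})\ne I\{t\le0\}\}$, which is continuous in $h$. Compactness of $\mathscr H$ and the definition of $\pi_I$ give

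$$\limsup_n\psi^{-1}EY_I\le a_I\,(B(\pi_I)+\varepsilon_T).\tag{18}$$

Replacing one observation changes $Y_I$ by $O(1/n)$. It does so only if the old or the new point lies within $O(\psi)$ of the boundary, which has probability $O(\psi)$. The Efron–Stein inequality gives $\operatorname{Var}Y_I=O(\psi/n)=o(\psi^2)$.

By (5) and Lemma 1, $B(\pi_I)\le\kappa_d\sigma(\nu(\pi_I))$, even when the right side is zero. Combine (16)–(18) with Lemma 5, using Markov's inequality for the bad cubes and for $t<-T$. Let $n\to\infty$, then $T\to\infty$, then $k\to\infty$. We obtain

$$P\big\{\psi^{-1}\operatorname{mes}(\tilde G_n\triangle G_n)>\kappa_d\Omega(G_0)+\varepsilon\big\}\to0$$

for every $\varepsilon>0$. Lemma 4 supplies uniform integrability, and (9) follows. □

It remains to prove (7). The lower bound follows from (8). For the upper bound, note that every sequence in $\mathscr G$ has a subsequence converging in measure to a monotone set. If the limit has positive measure, apply (9). If it is null, the risk tends to zero by Lemma 4. This completes the proof of Theorem 1.

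## 5. Relative efficiency of the free disposal hull

The risk of $F_n$ is governed by the same functional $\Omega$. For a fixed planar set and constant $Q$, the first limit below corresponds to Devroye's (1993) formula for the number of maximal points.

**Theorem 2.** *Let $w(t)=t$. For every positive continuous $Q$ and every $G_0\in\mathscr G$,*

$$\lim_nR(G_0,F_n)=\lim_{\delta\to0}\limsup_n\sup_{G\in U_\delta(G_0)}R(G,F_n)=\gamma_d\,\Omega(G_0),$$

*and $\lim_n\sup_{G\in\mathscr G}R(G,F_n)=\gamma_d\,\Omega^*$.*

*Proof.* The upper bounds follow from (16), (17) and Lemma 4, as above.

For the lower bounds, let $h_0$ be differentiable at $z$, with $\sigma(\nu_0(z))>0$ and $b=b_0(z)\in(0,1)^d$. The sets $\{y\ge0:h_0(b+\psi y)\ge-s\psi\}$ are star-shaped about 0 and converge locally to the simplex $\{y\ge0:\nu_0(z)\cdot y\le s\}$. So they are eventually uniformly bounded, and

$$P\{b-s\psi\mathbf 1\notin F_n\}\to\exp\Big(-\frac{q_0(b)\,s^d}{d!\,\sigma(\nu_0(z))^d}\Big).$$

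Integrate in $s$ and $z$, and use Fatou's lemma. □

The relative efficiency of $F_n$, meaning the ratio of the minimax constant to its own, is therefore

$$\operatorname{Eff}(F_n)=\kappa_d/\gamma_d.$$

This holds globally, and locally at every $G_0$ with $\Omega(G_0)>0$, whatever $Q$ may be.

**Theorem 3.** *For all $d\ge2$ we have $1/4<\kappa_d<20$ and $\kappa_d<\gamma_d$. Also $\kappa_2<0.885$.*

Since $\gamma_2=\sqrt{\pi/2}$ and $\gamma_d\sim d/e$, the efficiency is below $0.71$ in the plane and is of order $1/d$.

*Proof.* Take $Q\equiv1$ and $G_0=\{x\in K:\sum x_i\le1\}$. Put $\lambda=n/\operatorname{mes}(G_0)$ and $\alpha=1/(d-1)!$. Then $\Omega(G_0)\psi=\alpha\lambda^{-1/d}$.

*A lower bound.* Repeat Steps 2 and 3 of Section 3 with different blocks. Use the half-open cubes of measure $v/\lambda$ in one diagonal layer of a grid, along the slanted face of $G_0$. They are order-convex and pairwise incomparable, and their number is asymptotic to $\alpha(\lambda/v)^{1-1/d}$. Include each cube independently with probability $e^v/(1+e^v)$. At intensity $\lambda$, its Bayes risk is $v/(\lambda(1+e^v))$. Comparison with (9) gives $\kappa_d\ge v^{1/d}/(1+e^v)$. For $v=1/2$ this exceeds $1/4$.

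*Preparation for the upper bounds.* The proof of (8) applies to estimators based on a Poisson process of intensity $\lambda$ on $G$. So we may bound $\kappa_d$ by the risk of such an estimator on the sets constructed there. These sets differ from $G_0$ only within $O(\psi)$ of a compact part of the relative interior of the slanted face. The proof of (16) shows that the hull $F$ of the process satisfies

$$E\operatorname{mes}(G\setminus F)\le(\gamma_d+o(1))\,\alpha\lambda^{-1/d}.$$

Let $M$ be Lebesgue measure on $F$ plus a mass $1/\lambda$ at each maximal point. For bounded $\chi$,

$$E\int\chi\,dM=\int_G\chi,\qquad\operatorname{Var}\int\chi\,dM=\lambda^{-1}E\int_{G\setminus F}|\chi|^2.\tag{19}$$

These identities are due to Reiß and Selk (2017) and, in general form, to Last and Molchanov (2022). They follow from the Mecke formula. The cross term vanishes because two distinct points cannot dominate each other.

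*Pinsker's filter.* Over the slanted face, which has area $\sqrt d\,\alpha$, the boundary of $G$ is the graph of a normal displacement $f$. Extend $f$ by zero to the whole hyperplane. Monotonicity bounds the Euclidean length of its gradient by $\sqrt{d-1}$.

Project $M$, minus Lebesgue measure on $G_0$, orthogonally on this hyperplane. By (19), the result has mean density $f$. Apply the Fourier multiplier $(1-\|\xi\|_2/(r\lambda^{1/d}))_+$. By Plancherel's theorem and (19), the mean integrated squared error is at most

$$\sqrt d\,\alpha\lambda^{-2/d}\Big[\frac{d-1}{r^2}+\frac{\gamma_d+o(1)}{\sqrt d}\cdot\frac{2\omega}{d(d+1)}\Big(\frac r{2\pi}\Big)^{d-1}\Big],$$

where $\omega$ is the volume of the Euclidean unit ball in $\mathbb R^{d-1}$. The Cauchy–Schwarz inequality on the face now gives

$$\kappa_d^2\le\frac{d(d-1)}{r^2}+\frac{2\gamma_d\,\omega}{\sqrt d\,(d+1)}\Big(\frac r{2\pi}\Big)^{d-1}.$$

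For $d=2$ and $r=2.8$, the right side is less than $0.782<0.885^2$.

In general take $r^2=2\pi(d-1)/e$, so that $\omega(r/2\pi)^{d-1}\le1$. Since $d!\ge d^{d/2}$ and $\Gamma(1+1/d)>0.885$, we have $\gamma_d^2\ge0.78d$. Hence

$$\kappa_d^2/\gamma_d^2\le0.56+\frac{2.27}{d(d+1)}<1.$$

*A bound free of the dimension.* We truncate a Haar expansion, in the spirit of Bshouty and Tamon (1996) and Kunsch (2018). Tile the positive orthant by cubes of side $a=8\lambda^{-1/d}$. In each cube keep the product Haar functions whose levels satisfy $j_1+\dots+j_d\le d$. Here level 0 is the constant, and level $j\ge1$ has $2^{j-1}$ functions. The number kept is at most

$$4^d\Big(1+\sum_{j\ge1}2^{j-1}4^{-j}\Big)^d=6^d.$$

The sum of their squares is a constant, at most $(6/a)^d$. Estimate the coefficients of the indicator of $G$ by integrating against $M$. By (19), the total variance is at most $(3/4)^dE\operatorname{mes}(G\setminus F)$.

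Each section of $G$ in direction $i$ is an interval starting at 0. So the squared coefficients with $j_i>l$ sum to at most $(\alpha+o(1))a2^{-l}/4$. Summing over $l\ge0$ and $i$ counts each discarded coefficient more than $d$ times. The squared bias is therefore at most $(4+o(1))\alpha\lambda^{-1/d}$.

Thresholding the estimate at $1/2$ gives a set whose error is at most four times the squared $L^2$-error. Since $\gamma_d\le(d+1)/2$, we obtain $\kappa_d\le4\big(4+(3/4)^d\gamma_d\big)<20$. □

## 6. Extensions

*A fixed boundary.* By Theorem 2, the hull $F_n$ does no better at a fixed set than in the worst case nearby. The estimator $G_n^*$ does better at every fixed set. This is superefficiency of the kind described by Brown, Low and Zhao (1997).

**Theorem 4.** *For every positive continuous $Q$, every loss function and every fixed $G\in\mathscr G$, we have $R(G,G_n^*)\to0$. In particular, if $\Omega(G)>0$, then*

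$$\frac{E_G\operatorname{mes}(G_n^*\triangle G)}{E_G\operatorname{mes}(F_n\triangle G)}\to0.$$

*Proof.* Take $G_n=G_0=G$ in Section 4. By Rademacher's theorem, $H_{n,z}$ tends to a linear function for almost every $z$. So each $\pi_I$ is concentrated on linear functions.

A Poisson process on $\{x:\nu\cdot x\le-t\}$ determines $\nu$, as in Lemma 2. It then determines $-t$ as the supremum of $\nu\cdot x$ over its points. Hence $B(\pi_I)=0$. Use this in (18) and finish as in the proof of (9). The second claim follows from Theorem 2. □

*A prior with an explicit posterior.* In the plane a better lower bound comes from a random staircase. Related compound Poisson priors are studied by Reiß and Schmidt-Hieber (2020).

**Theorem 5.** $\kappa_2>0.406$. *Thus $\operatorname{Eff}(F_n)>0.32$ for $d=2$.*

*Proof.* Let the data be a Poisson process of intensity $\lambda$ on $G\subseteq[0,1]^2$, with hull $F$. Take an auxiliary Poisson process of intensity $\lambda$ on $K$. Let $\rho$ be the law of the set of points of $K$ that dominate none of its points. Then $\rho\{G\supseteq A\}=e^{-\lambda\operatorname{mes}(A)}$ for monotone $A$.

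Use the prior proportional to $e^{\lambda\operatorname{mes}(G)}\rho(dG)$. The likelihood is proportional to $e^{-\lambda\operatorname{mes}(G)}I\{G\supseteq F\}$. So the posterior is $\rho$ conditioned on $G\supseteq F$, and

$$p(x)=P\{x\in G\mid\text{data}\}=\exp\big(-\lambda\operatorname{mes}([0,x]\setminus F)\big).$$

Relative to a Poisson process on $K$, the marginal density of the data is proportional to $e^{-\lambda\operatorname{mes}(F)}$. Under that process, the $k$ maximal points, listed from left to right, have density $\lambda^ke^{-\lambda(1-\operatorname{mes}(F))}$. Hence marginally $k$ has probabilities proportional to $\lambda^k/(k!)^2$. Given $k$, the two coordinate sequences are independent systems of uniform order statistics. In particular, $k/\sqrt\lambda\to1$ and $\operatorname{mes}(F)\to1/2$ in probability.

The lines through the maximal points parallel to the axes cut $K\setminus F$ into rectangles. The points $x$ for which $[0,x]\setminus F$ is a staircase with $j$ steps fill $k+2-j$ of them. After multiplication by $k$, any fixed number of spacings converge to independent standard exponential variables. Integrating $x$ over its rectangle replaces two spacings by partial spacings. Their limiting density is the exponential survival function, so they are again standard exponential. By Fatou's lemma,

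$$\liminf_{\lambda\to\infty}\sqrt\lambda\,E\Big[I\{\operatorname{mes}(F)\ge\tfrac13\}\int_K\min(p,1-p)\Big]\ge\sum_{j\ge1}E\min(e^{-v_j},1-e^{-v_j}),\tag{20}$$

where $v_j=\sum_{r\le s\le j}a_rb_s$ and all $a_r,b_s$ are independent standard exponential variables.

The left side of (20) is at most $\kappa_2$. Indeed, $\Omega(G)\le\operatorname{mes}(G)^{1/2}$ by Remark 1. Condition on the sample size and use (9) and compactness. This shows that our estimator has expected error at most $(\kappa_2+o(1))\lambda^{-1/2}$, uniformly over sets with $\operatorname{mes}(G)\ge1/3$.

To bound the right side, integrate first over the $b_s$ and then over the partial sums of the $a_r$. This gives

$$\mathcal L(t):=\sum_{j\ge1}Ee^{-tv_j}=\int_0^\infty e^{-y}(1+ty)^{1/t-1}dy=\int_1^\infty e^{-(y^t-1)/t}dy.$$

We have $\mathcal L(1)=1$, $\mathcal L(3)=0.50783$ and $\mathcal L(4)=0.42189$, to five decimals. Finally,

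$$\min(p,1-p)\ge p(1-p)+p^2(1-p)^2=p-2p^3+p^4.$$

Hence $\kappa_2\ge\mathcal L(1)-2\mathcal L(3)+\mathcal L(4)>0.406$. □
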